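\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Statistics of discretized chaotic systems]
{Statistical accuracy of discretized chaotic systems and their recurrent neural networks without uniform hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the finite-state model, or recurrent neural network, obtained by rounding a smooth map to a grid of mesh $1/K$. Its pointwise error bound expires after $O(\log K)$ steps. We prove that for almost every sufficiently smooth map, in any dimension, the chaotic orbits of the model and of the map have the same statistics, Lyapunov exponents included, for a number of steps polynomial in $K$. Here an orbit is called chaotic if one tangent vector grows steadily along it, and this can be checked on the model alone. No hyperbolic splitting, shadowing property or physical measure is assumed.
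\end{abstract}

\maketitle

\section{Introduction}

In this paper we show that grid models of typical chaotic systems remain statistically correct long after they have lost the true orbit.
Nakayama and Yoneda \cite{NY} quantize a system to $K$ levels and realize the resulting dictionary by a recurrent neural network (RNN). Their error bound, of order $te^{\lambda t}/K$, is informative only for $t=O(\log K)$. Such models, like all computer simulations, are run for much longer in order to find averages and Lyapunov exponents (see Berry--Das \cite{BD} for the exponents of learned models). The question is whether the numbers found belong to the original system.

Shadowing \cite{HYG} does not settle this question. It fails for partially hyperbolic systems \cite{BDT}, and a shadowing orbit need not be typical \cite{CW}. Lanford \cite{L} raised the problem for expanding circle maps. For these maps, Guih\'eneuf \cite[Theorem Z]{G1} obtained correct statistics at times $O(\log K)$ (see also \cite{GM}). For Baire generic conservative $C^1$ diffeomorphisms, the infinite-time statistics can be wrong \cite{G2}. For other approaches see \cite{GB,GS}, and for a recent discussion see \cite{AC}. We know of no earlier theorem which passes the logarithmic time for general smooth maps.

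First we define the model. Let $f$ be a $C^r$ self-map of $\T^d=\R^d/\mathbb{Z}^d$, where $r\in\{2,3,\dots,\infty\}$. (A map of a cube can be rescaled and extended to the torus.) Put
\[
\lambda_f:=\log\max\{1,\sup\|Df\|\}.
\]
For each $K$, divide the circle into $K$ intervals of length at most $2/K$, and choose a level in each. Products of these intervals are called cells, and $[y]$ is the point obtained by replacing each coordinate of $y$ by its level. Let $X_0$ be uniform on $\T^d$, and let $v_0$ be an independent uniform unit vector. We compare two random sequences, both starting at $x_0=[X_0]$:
\begin{equation}\label{orbits}
\begin{array}{llll}
\text{true orbit:}& X_t=f^t(X_0),& x_t=[X_t],& A_t=Df(X_t),\\[2pt]
\text{computed orbit:}& & x_{t+1}=[f(x_t)],& A_t=Df(x_t).
\end{array}
\end{equation}
In both cases $v_{t+1}:=A_tv_t$. For fixed $f$, we write $\Pp,\E$ for probability and expectation for the true orbit, and $\hP,\hE$ for the computed one.

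If $f(w)=(\phi(w),w_1,\dots,w_{d-1})$ is a map in a delay coordinate, then the first coordinate of the computed orbit is the output of the RNN of \cite{NY} with $K^d$ neurons, whose dictionary assigns the level of $\phi(x)$ to the key $x$. (The generic levels required in \cite{NY} are allowed here. In \cite{NY} the values are read from past data, whereas we evaluate $\phi$ at the keys.)

The \emph{record up to time $T$} is $(v_0;x_0,\dots,x_T;A_0,\dots,A_{T-1})$. A \emph{test of length $T$} is any Borel function of this record with values in $[0,1]$. For example, a test may ask whether a time average, a correlation, an extreme value or a finite-time Lyapunov exponent lies in a given interval.

Next we define ``almost every map''. Fix a smooth $\psi$ which equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Let $a_j=2^{-(r+1)j}$ if $r<\infty$, and $a_j=j^{-j}$ if $r=\infty$. Given any $C^r$ map $f_*$ and any $j_0\ge3$, put
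\begin{equation}\label{random}
f(y)=f_*(y)+\sum_{j\ge j_0}a_j\sum_{q\in(2^{-j}\mathbb{Z}/\mathbb{Z})^d}
\psi(2^j(y-q))\bigl(\omega_{j,q}+\Omega_{j,q}(y-q)\bigr),
\end{equation}
where the entries of the vectors $\omega_{j,q}$ and of the matrices $\Omega_{j,q}$ are independent and uniform on $[-1,1]$. The series converges in $C^r$, and it is as small as we wish if $j_0$ is large. A property holds for \emph{almost every} $f$ if it holds with probability one for each $f_*$ and $j_0$. It is then prevalent in the sense of Hunt--Sauer--Yorke \cite{HSY}. For maps in a delay coordinate we may instead perturb only $\phi$, and Theorem \ref{main} and Corollary \ref{cor} hold in that sense too. The map $f$ is drawn once and serves for all $K$. No noise is added during the iteration.

Finally, fix a rate $\chi>0$ and put
\[
H:=\begin{cases}\lfloor K^{1/(400r^2)}\rfloor&(r<\infty),\\
\lfloor K^{1/(\log\log K)^2}\rfloor&(r=\infty),\end{cases}
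\qquad n:=\lceil\chi^{-1}\log(4H)\rceil .
\]
An orbit, true or computed, is \emph{chaotic up to time $T$} if
\begin{equation}\label{chaos}
|v_t|\ge H^{-1}e^{\chi(t-s)}|v_s|\quad\text{for}\quad 0\le s\le t\le T.
\end{equation}
We denote this event by $\Cc_T$. It involves only the vector used in the standard computation of the top Lyapunov exponent, and it permits episodes of contraction by a factor as large as $H$. We can now state our main result.

\begin{theorem}\label{main}
Fix $\chi>0$ and, for each $K$, a family $\mathcal F_K$ of at most $e^H$ tests of length at most $H$. For almost every $f$ with $\lambda_f<r\chi$, for all large $K$, and for every $F\in\mathcal F_K$, of length $T$ say,
\begin{equation}\label{two}
\hE[F\one_{\Cc_{T+n}}]\le\E F+\frac1H,
\qquad
\E[F\one_{\Cc_{T+n}}]\le\hE F+\frac1H .
\end{equation}
Moreover
\begin{equation}\label{ineq}
|\hE F-\E F|\le\frac1H+\min\bigl\{1-\hP(\Cc_{T+n}),\ 1-\Pp(\Cc_{T+n})\bigr\}.
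\end{equation}
\end{theorem}

The condition $\lambda_f<r\chi$ is void for $r=\infty$. By \eqref{ineq}, the statistical error of the model is at most $1/H$ plus the proportion of its own orbits which fail to be chaotic. For finite $r$, the number of neurons needed to reach time $T$ is polynomial in $T$, while the pointwise bound requires exponentially many.

\begin{cor}\label{cor}
Fix $\chi$, the families $\mathcal F_K$ and an open set $U$. For almost every $f$ with $\lambda_f<r\chi$ the following hold.
\begin{itemize}
\item[(a)] {\rm(Partially hyperbolic attractors.)} Suppose that every forward orbit starting in a neighborhood of $\overline U$ carries a $Df$-invariant splitting $E^u_t\oplus E^{cs}_t$, with $E^u_t\neq0$ and angles uniformly bounded below, such that
\[
|Df^{t-s}u|\ge C^{-1}\max\{e^{\chi(t-s)},|Df^{t-s}w|\}
\]
for $s\le t$ and all $u\in E^u_s$, $w\in E^{cs}_s$ with $|w|\le|u|=1$. Then, uniformly in $F\in\mathcal F_K$,
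\[
\hE[F\one_U(x_0)]-\E[F\one_U(x_0)]=O(1/H).
\]
\item[(b)] {\rm(Chaotic physical measures are observed.)} Let $\mu$ be a probability measure. Let $B$ be a Borel set of points $y$ for which $\frac1t\sum_{s<t}\delta_{f^sy}\to\mu$ and $\frac1t\log\|Df^t(y)\|$ has a limit larger than $\chi$. If $r<\infty$, $T=T_K\to\infty$ and $T=O(\log K)$, then for every weak neighborhood $V$ of $\mu$,
\[
\liminf_{K\to\infty}\hP\Bigl(\frac1T\sum_{t<T}\delta_{x_t}\in V\Bigr)\ge\Leb(B).
\]
Suppose also that, for some $b>0$, almost every true orbit starting in $B$ satisfies $\inf_{s<t}t^be^{-\chi(t-s)}|v_t|/|v_s|>0$. Then the same conclusion holds whenever $T\to\infty$ and $T\le H^{1/(b+1)}$, also for $r=\infty$.
\item[(c)] {\rm(Computed chaos is real.)} We have
\[
\Leb\Bigl\{y:\limsup_{t\to\infty}\frac1t\log\|Df^t(y)\|\ge\chi\Bigr\}
\ge\limsup_{K\to\infty}\hP(\Cc_{H+n}).
\]
If the right side is positive and $f$ is a $C^\infty$ diffeomorphism of $\T^2$, then $f$ has a Sinai--Ruelle--Bowen measure.
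\end{itemize}
\end{cor}

For conservative systems we pass the logarithmic barrier with no dynamical assumption at all. Here ``almost every'' refers to the volume-preserving version of \eqref{random} given in Section \ref{last}. Let $\mu_y$ be the ergodic component of volume at $y$, and let $\chi_1(y)\ge\dots\ge\chi_d(y)$ be the Lyapunov exponents.

\begin{theorem}\label{conservative}
Let $d\ge2$ and $2\le r<\infty$. For almost every volume-preserving $C^r$ diffeomorphism $f$ of $\T^d$ the following holds. Let $T=T_K\to\infty$ with $T=O(\log K)$, the constant being arbitrary. Let $s_1\ge\dots\ge s_d$ be the singular values of $A_{T-1}\cdots A_0$ along the computed orbit. Then, in distribution as $K\to\infty$,
\[
\Theta_T:=\Bigl(\frac1T\sum_{t<T}\delta_{x_t},\frac{\log s_1}T,\dots,\frac{\log s_d}T\Bigr)
\longrightarrow
\Theta(X_0):=\bigl(\mu_{X_0},\chi_1(X_0),\dots,\chi_d(X_0)\bigr).
\]
\end{theorem}

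\begin{remark}\rm
The tests must be chosen before $f$, since the relation $x_{t+1}=[f(x_t)]$ detects the computed orbit. The horizon cannot exceed every power of $K$, since the computed orbit is periodic after $K^d$ steps. We have not optimized the exponent in $H$. We claim nothing about infinite time or about an individual prescribed map, and Theorem \ref{main} does not describe the orbits which violate \eqref{chaos}.
\end{remark}

The proof never identifies the statistics of $f$. Until an orbit returns close to a place already visited, the small-scale part of $f$ makes the true and the computed orbit follow nearly the same Markov chain. Alternating many orbits of the two kinds turns this fact about random $f$ into one about almost every fixed $f$. It then remains to show that chaotic orbits rarely return.

Perturbing a map independently along a non-recurrent orbit is a known method (see Kaloshin--Hunt \cite{KH}), and so is the gradual exposure of a random environment. Our estimate of returns adapts Yomdin's reparametrization of curves \cite{Y} and Burguet's use of the times at which a curve is long \cite{B}.

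\section{Proof of main theorem}

Throughout, $K$ is large and $C$ denotes constants independent of $K$ and of time. We use the intermediate scale
\[
\rho:=K^{-1/(2r+3)}\quad(r<\infty),\qquad \rho:=K^{-1/(4\log\log K)}\quad(r=\infty).
\]
For every finite $k\le r$ and all large $K$ we have
\begin{equation}\label{scales}
\rho\le H^{-100k}.
\end{equation}
Let $j$ be the largest index with $a:=a_j\ge K^{-1/2}$. Then $1/K=o(2^{-j})$ and $2^{-j}=o(\rho)$. Write $\zeta_q=(\omega_{j,q},\Omega_{j,q})$, and let $\mathcal G$ be the $\sigma$-field generated by the coefficients whose first index is not $j$.

\begin{lem}\label{local}
Conditionally on $\mathcal G$, the following hold.
\begin{itemize}
\item[(i)] For each grid point $x$ there is a set $N(x)$ such that $f$ and $Df$ on the cell of $x$ depend only on $(\zeta_q)_{q\in N(x)}$. If $|x-x'|>\rho$, then $N(x)\cap N(x')=\emptyset$.
\item[(ii)] Let $Q_y$ be the law of $([f(y)],Df(y))$. For every $y$, the total variation distance between $Q_y$ and $Q_{[y]}$ is at most $CK^{-1/2}$, with $C$ nonrandom.
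\end{itemize}
\end{lem}

\begin{proof}
For (i), let $N(x)$ consist of the $q$ for which the support of $\psi(2^j(\cdot-q))$ meets the cell.

For (ii), put $x=[y]$ and choose $q$ so that $\psi(2^j(\cdot-q))=1$ near this cell. Condition also on all coefficients except $\zeta_q=(\omega,\Omega)$. Near the cell we have $f=g+a(\omega+\Omega(\cdot-q))$, where $g$ is fixed and has a nonrandom $C^2$ bound. The pair $(f(y),Df(y))$ for the coefficient $(\omega,\Omega)$ equals the pair $(f(x),Df(x))$ for the coefficient $(\omega',\Omega')$ given by
\[
\Omega'=\Omega+\frac{Dg(y)-Dg(x)}a,\qquad
\omega'=\omega+\frac{g(y)-g(x)}a+\Omega(y-q)-\Omega'(x-q).
\]
This substitution preserves Lebesgue measure and moves each point of the cube of coefficients by $O(1/(Ka))=O(K^{-1/2})$. This proves (ii). In the delay case we apply the same argument to $\phi$. The other coordinates of $[f]$ and the other rows of $Df$ agree at $x$ and $y$.
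\end{proof}

We now compare the two orbits up to the first close return
\[
\tau:=\min\{t\ge1:|x_t-x_s|\le\rho\ \text{for some}\ s<t\}.
\]
Let $\mathcal D_0\supset\mathcal D_1\supset\cdots$ be events such that $\mathcal D_t$ is a Borel condition on the record up to time $t$. We say that $f$ is \emph{spreading} (for this $K$ and these events) if its true orbit satisfies
\begin{equation}\label{spread}
\Pp(\mathcal D_t,\ |x_t-z|\le\rho)\le H^{-12}\quad\text{for all}\quad t\le H,\ z\in\T^d.
\end{equation}

\begin{prop}\label{transfer}
Let $T\le H$, and let $\Phi$ be a Borel function of the record up to time $\tau\wedge T$, with $0\le\Phi\le\one_{\mathcal D_{\tau\wedge T}}$. The probability that the random map $f$ is spreading and satisfies
\[
|\hE\Phi-\E\Phi|>11H^{-2}
\]
is at most $8\exp(-H^3/4)$.
\end{prop}

\begin{proof}
Put $M=H^7$. We run $2M$ orbits of the same random map up to time $T$, with independent initial data $(X_0,v_0)$. The odd-numbered orbits are true and the even-numbered ones are computed. Let $S_i$ be the set of grid points in the records of the first $i$ orbits, with $S_0=\emptyset$. For a set $S$, define two functions of a record:
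\begin{align*}
Y(S)&:=\Phi\cdot\one\{\dist(x_t,S)>\rho\text{ for all }t\le\tau\wedge T\},\\
Y'(S)&:=\one\{\text{for some }t\le\tau\wedge T,\ \dist(x_t,S)\le\rho\text{ and }\mathcal D_t\text{ holds}\}.
\end{align*}
The first decreases with $S$ and the second increases with $S$. Since the events $\mathcal D_t$ decrease,
\begin{equation}\label{sandwich}
0\le\Phi-Y(S)\le Y'(S).
\end{equation}
Both functions are determined by the record stopped at $\tau\wedge T$ or at its first visit within distance $\rho$ of $S$, whichever comes first. Let $\Phi_i,Y_i,Y_i'$ be the values of $\Phi,Y(S_{i-1}),Y'(S_{i-1})$ on the $i$th orbit.

Condition on $\mathcal G$. Consider the Markov chain which starts at $([X_0],v_0)$ and draws $(x_{t+1},A_t)$ from $Q_{x_t}$. Let $p(S)$ and $p'(S)$ be the expectations of $Y(S)$ and $Y'(S)$ for this chain. They are monotone in $S$ and lie in $[0,1]$.

Generate the $2M$ orbits one after another, revealing $(\zeta_q)_{q\in N(x_t)}$ whenever a step is taken from the cell of $x_t$. The point at which $f$ is evaluated, $X_t$ or $x_t$, is determined by the initial data and the coefficients revealed earlier. The unrevealed coefficients remain independent, with their original laws. By Lemma \ref{local}(i), each step of the $i$th orbit before it is stopped uses only unrevealed coefficients. By Lemma \ref{local}(ii), the conditional law of $(x_{t+1},A_t)$ at such a step is within $CK^{-1/2}$ of $Q_{x_t}$. Coupling step by step, we see that the conditional mean of $Y_i$, given everything revealed by the first $i-1$ orbits, differs from $p(S_{i-1})$ by at most $CTK^{-1/2}\le H^{-2}$. The same holds for $Y_i'$ and $p'$.

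The crucial point is that $p$ and $p'$ do not depend on the parity of $i$. By monotonicity, $|\sum_i(-1)^ip(S_{i-1})|\le1$, and likewise for $p'$. We apply Azuma's inequality to the $2M$ martingale differences, with deviation $MH^{-2}$. It shows that
\begin{equation}\label{balance}
\Bigl|\sum_i(-1)^iY_i\Bigr|\le4MH^{-2},\qquad
\Bigl|\sum_i(-1)^iY_i'\Bigr|\le4MH^{-2},
\end{equation}
except with probability at most $4\exp(-H^3/4)$.

Now fix instead a spreading map $f$. The $2M$ orbits are then independent. For odd $i$, \eqref{spread} bounds the mean of $Y_i'$ by $2M(H+1)^2H^{-12}\le8H^{-3}$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the three numbers
\[
\frac1M\sum_{i\text{ odd}}Y_i',\qquad
\Bigl|\frac1M\sum_{i\text{ odd}}\Phi_i-\E\Phi\Bigr|,\qquad
\Bigl|\frac1M\sum_{i\text{ even}}\Phi_i-\hE\Phi\Bigr|
\]
are all at most $H^{-2}$. If \eqref{balance} holds as well, then the mean of $Y_i'$ over even $i$ is at most $5H^{-2}$, and \eqref{sandwich} gives $|\hE\Phi-\E\Phi|\le(2+4+5)H^{-2}$. Hence, for each $f$ as in the statement, \eqref{balance} fails with conditional probability at least $1/2$. Integrating over $f$ proves the proposition.
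\end{proof}

Next we show that chaotic true orbits are spread out and rarely return. This part involves no randomness of $f$. Fix a map with $\lambda_f<r\chi$ and put $\Gamma=e^{\lambda_f}$. Choose a finite $k$ with $2\le k\le r$ and $\lambda_f<k\chi$. Constants may now depend on $f$.

A pair $s<t$ with $|x_t-x_s|\le\rho$ is called a \emph{return}. It is \emph{transversal} if $|v_t-v_s|\ge\rho^{1/4}|v_t|$.

\begin{lem}\label{curve}
For all $z\in\T^d$, all $t\ge0$, and in the second inequality all $s<t$,
\begin{align*}
\Pp(\Cc_t,\ |x_t-z|\le\rho)&\le CH\rho^{1/6},\\
\Pp(\Cc_t,\ (s,t)\text{ is a transversal return})&\le CH\rho^{1/6}.
\end{align*}
\end{lem}

\begin{proof}
For a curve $\sigma:[0,1]\to\T^d$ and an interval $I\subset[0,1]$, let $\sigma|I$ be its restriction to $I$, reparametrized affinely by $[0,1]$. Call $\sigma$ \emph{small} if $|\sigma^{(i)}|\le\varepsilon$ for $1\le i\le k$. Let $m$ be an integer to be chosen, and put $D=2\Gamma^m$. By the chain rule, there is $\varepsilon=\varepsilon(f,m)\in(0,1)$ such that every small $\sigma$ satisfies
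\[
|(f^m\circ\sigma)^{(i)}|\le\Gamma^m\varepsilon+C(f,m)\varepsilon^2\le D\varepsilon\qquad(1\le i\le k).
\]

We claim that, for small $\sigma$, the interval $[0,1]$ has a finite partition such that $(f^m\circ\sigma)|I$ is small for each of its intervals $I$, and such that all but at most $N_0:=C_k\Gamma^{m/k}$ of them are \emph{long}. Here long means that the speed of $(f^m\circ\sigma)|I$ is everywhere at least $\varepsilon/D$, and $C_k$ depends only on $k$.

To see this, first cut $[0,1]$ into $\lceil D^{1/k}\rceil$ equal parts. Let $\eta$ be one of the resulting reparametrized pieces of $f^m\circ\sigma$. Then $|\eta^{(k)}|\le\varepsilon$, so the Taylor polynomial $P$ of $\eta'$ of degree $k-2$ satisfies $|\eta'-P|\le\varepsilon$. The roots of $|P|^2-4\varepsilon^2$ split $[0,1]$ into at most $2k$ intervals $I$, each of one of two kinds.
\begin{itemize}
\item If $|P|\le2\varepsilon$ on $I$, then the first and the $k$th derivatives of $\eta|I$ are at most $3\varepsilon$. By the Landau--Kolmogorov inequality, the intermediate ones are $O_k(\varepsilon)$. Cutting $I$ into $O_k(1)$ equal parts gives small curves.
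\item If $|P|\ge2\varepsilon$ on $I$, then $|\eta'|\ge\varepsilon$ there. Cut $I$ into intervals of length $1/D$ and at most one shorter remainder. They all give small curves, and all but the remainder are long.
\end{itemize}
This proves the claim. Since $\lambda_f<k\chi$, we can fix $m$ so that $N_0\le e^{\chi m}/2$.

Fix $y$ and $v_0$, and put $\gamma_t(u)=f^t(y+\varepsilon uv_0)$ for $u\in[0,1]$. If $y$ and $u$ are uniform and independent, then $\gamma_0(u)$ is uniform on $\T^d$. It therefore suffices to bound the measure of the relevant set of $u$, uniformly in $y$ and $v_0$. For the true orbit of $\gamma_0(u)$ we have $\gamma_t'(u)=\varepsilon v_t$.

Iterating the claim gives nested partitions $\mathcal P_i$ of $[0,1]$ such that $\gamma_{im}|I$ is small for $I\in\mathcal P_i$. The single interval of $\mathcal P_0$ counts as long. Put $i=\lfloor t/m\rfloor$, and let $I(u)\in\mathcal P_i$ contain $u$. We assert that for $\beta>0$,
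\begin{equation}\label{short}
\Leb\{u:\Cc_t\text{ holds},\ |I(u)|\,|\gamma_t'(u)|\le\beta\}\le CH\beta .
\end{equation}
Take $u$ in this set. Let $l\ge0$ be least such that the interval $J\in\mathcal P_{i-l}$ containing $u$ is long. By \eqref{chaos},
\[
|\gamma_t'(u)|\ge H^{-1}e^{\chi lm}|\gamma'_{(i-l)m}(u)|\ge\frac{\varepsilon e^{\chi lm}}{DH|J|},
\qquad\text{so}\qquad |I(u)|\le CH\beta e^{-\chi lm}|J|.
\]
Given $l$ and $J$, there are at most $N_0^l$ possibilities for $I(u)$, because none of the last $l$ intervals containing $u$ is long. Summing over $J$ and then over $l$ gives the bound $CH\beta\sum_l2^{-l}$, which is \eqref{short}.

Now fix $I\in\mathcal P_i$. All the curves $\gamma_s|I$ with $s\le t$ have their first two derivatives bounded by $C$. Let $\eta$ be a lift to $\R^d$ of $\gamma_t|I-z$ or of $\gamma_t|I-\gamma_s|I$. For $0<\alpha\le1$ we have
\begin{equation}\label{sublevel}
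\Leb\{u\in[0,1]:\dist(\eta(u),\mathbb{Z}^d)\le2\rho,\ |\eta'(u)|\ge\alpha\}\le C\rho/\alpha^2 .
\end{equation}
Indeed, cut $[0,1]$ into $O(1/\alpha)$ intervals on which $\eta'$ varies by at most $\alpha/2$. On such an interval meeting the set in \eqref{sublevel}, the component of $\eta$ in some fixed direction has derivative at least $\alpha/2$. Only $O(1)$ lattice points are near the image of $\eta$, so the interval contributes $O(\rho/\alpha)$.

Take $\beta=\rho^{1/6}$ and $\alpha=\rho^{1/4}\beta$. Recall that $|X_t-x_t|=O(1/K)=o(\rho)$. Outside the set in \eqref{short}, each of the two events in the lemma implies both conditions in \eqref{sublevel} for the corresponding $\eta$. Summing over $I$ with weights $|I|$, we obtain the bound $CH\beta+C\rho/\alpha^2\le CH\rho^{1/6}$.
\end{proof}

The remaining returns are excluded by the growth of $v_t$.

\begin{lem}\label{periodic}
Let $K$ be large. If a true or computed orbit is chaotic up to time $t+n$, then every return $(s,t)$ is transversal.
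\end{lem}

\begin{proof}
Suppose that $(s,t)$ is not transversal. Put $w_i=v_{t+i}-v_{s+i}$, so that $|w_0|\le2\rho^{1/4}|v_s|$. Let $y_i$ denote $X_i$ for a true orbit and $x_i$ for a computed one. In either case $|y_{i+1}-f(y_i)|\le C/K$, and hence $|y_{t+i}-y_{s+i}|\le3\Gamma^i\rho$ for $0\le i\le n$. From
\[
w_{i+1}=A_{t+i}w_i+(A_{t+i}-A_{s+i})v_{s+i}
\]
we get $|w_{i+1}|\le\Gamma|w_i|+C\Gamma^{2i}\rho|v_s|$. Thus $|w_i|\le Cn\Gamma^{2n}\rho^{1/4}|v_s|$ for $i\le n$.

Put $p=t-s$, and let $l\ge1$ be least with $lp\ge n$. Then $s+lp\le t+n$. Using $\Gamma^n\le e^{k\chi n}\le CH^k$ and \eqref{scales}, we find
\[
|v_{s+lp}-v_s|\le\sum_{i=0}^{l-1}|w_{ip}|\le Cn^2H^{2k-25k}|v_s|\le|v_s|.
\]
But \eqref{chaos} gives $|v_{s+lp}|\ge H^{-1}e^{\chi n}|v_s|\ge4|v_s|>0$, a contradiction.
\end{proof}

We can now complete the proof of Theorem \ref{main}. Add the tests $1-F$ to $\mathcal F_K$. To a test $F$ of length $T$ we associate
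\begin{align*}
\Phi_1&:=F\cdot\one\{\tau>T\text{ and }\Cc_T\text{ holds}\},\\
\Phi_2&:=\one\{\tau\le T,\ \Cc_\tau\text{ holds, and some }(s,\tau)\text{ is a transversal return}\}.
\end{align*}
Both satisfy the assumptions of Proposition \ref{transfer} with $\mathcal D_t=\Cc_t$. By Lemma \ref{curve} and \eqref{scales}, every $f$ with $\lambda_f<r\chi$ is spreading for all large $K$, and then also
\[
\E\Phi_2\le CH^3\rho^{1/6}\le H^{-2}.
\]
The series $\sum_Ke^H\exp(-H^3/4)$ converges. By the Borel--Cantelli lemma, for almost every such $f$, all large $K$ and all our tests,
\[
|\hE\Phi_1-\E\Phi_1|\le11H^{-2},\qquad \hE\Phi_2\le12H^{-2}.
\]
By Lemma \ref{periodic}, both kinds of orbit satisfy $F\one_{\Cc_{T+n}}\le\Phi_1+\Phi_2$. Since $\Phi_1\le F$, it follows that
\[
\hE[F\one_{\Cc_{T+n}}]\le\E F+23H^{-2},\qquad
\E[F\one_{\Cc_{T+n}}]\le\hE F+12H^{-2}.
\]
This proves \eqref{two}. Applying either inequality of \eqref{two} to both $F$ and $1-F$ gives the corresponding bound in \eqref{ineq}. \qed

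\begin{remark}\rm
The proof allows any fixed multiple of $e^H$ tests. We use this below when we enlarge $\mathcal F_K$.
\end{remark}

\section{Proof of corollary and conservative theorem}\label{last}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Along a true orbit with $x_0\in U$, write $v_t=v_t^u+v_t^{cs}$. The assumptions give $|v_0^u|\,|v_s|\le C|v_s^u|$ and $|v_t|\ge C^{-1}e^{\chi(t-s)}|v_s^u|$. Hence \eqref{chaos} holds at all times unless $|v_0^u|\le C/H$. This exception has probability $O(1/H)$. Apply the second inequality of \eqref{two} to the tests $F\one_U(x_0)$ and $(1-F)\one_U(x_0)$. Their sum has the same expectation for both orbits, and (a) follows.

(b) Fix a countable base $V_1,V_2,\dots$ of the weak topology. We use the tests $\one\{\frac1T\sum_{t<T}\delta_{x_t}\in V_i\}$ with $i,T\le H$.

Let $X_0\in B$. For any nonzero matrix $A$, the probability that $|Av_0|\le t^{-2}\|A\|$ is $O(t^{-2})$. By the Borel--Cantelli lemma, for almost every $v_0$ we therefore have $\log|v_t|=\chi't+o(t)$ with $\chi'=\chi'(X_0)>\chi$. Hence
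\[
\log|v_t|-\log|v_s|\ge\chi(t-s)-o(T+n)\qquad(s\le t\le T+n).
\]
If $r<\infty$ and $T=O(\log K)$, the error is $o(\log H)$. So $\Cc_{T+n}$ holds for all large $K$. Under the additional assumption the same is true for $T\le H^{1/(b+1)}$, because then $(T+n)^b=o(H)$. Choose $i$ with $\mu\in V_i\subset V$. The corresponding test equals $1$ on this true orbit for all large $K$. Fatou's lemma and the second inequality of \eqref{two} give (b).

(c) The first inequality of \eqref{two}, with $F=\one_{\Cc_H}$, gives $\Pp(\Cc_H)\ge\hP(\Cc_{H+n})-1/H$. On $\Cc_H$ we have $\|Df^H(X_0)\|\ge H^{-1}e^{\chi H}$. The probability that this occurs for infinitely many $K$ is at least $\limsup_K\Pp(\Cc_H)$, which proves the inequality.

The last assertion follows from Burguet's theorem \cite{B}: for a $C^\infty$ diffeomorphism of a compact surface, Lebesgue almost every $y$ with $\limsup\frac1t\log\|Df^t(y)\|>0$ lies in the basin of an ergodic Sinai--Ruelle--Bowen measure.
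\end{proof}

We turn to conservative systems, and first define the random map. Let $f_*$ be a volume-preserving $C^r$ diffeomorphism. Take the coefficients as in \eqref{random}, except that $\Omega_{j,q}$ is now uniform among the traceless matrices with entries in $[-1,1]$.

The affine field $\omega_{j,q}+\Omega_{j,q}(y-q)$ is divergence free. Its contraction with the volume form is therefore $d\alpha$, where $\alpha$ is the polynomial $(d-2)$-form, vanishing at $q$, given by the Poincar\'e lemma. The form $d(\psi(2^j(\cdot-q))\alpha)$ defines a divergence-free field of $C^i$ norm $O(2^{ij})$, which equals the affine field on $q+2^{-j}[-1,1]^d$. Let $\Psi_{j,q}$ be its flow at time $a_j$, and let $\Psi_j$ be the composition of the $\Psi_{j,q}$ in a fixed order. The supports have bounded overlap, so $\|\Psi_j-\mathrm{id}\|_{C^r}=O(2^{-j})$. For large $j_0$, the limit
\[
f:=\lim_{J\to\infty}\Psi_J\circ\dots\circ\Psi_{j_0}\circ f_*
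\]
is a volume-preserving diffeomorphism, $C^r$-close to $f_*$. Theorem \ref{conservative} refers to this random map, for arbitrary $f_*$.

\begin{lem}
Lemma \ref{local}, and hence Proposition \ref{transfer}, holds for this random map.
\end{lem}

\begin{proof}
Write $f=G_1\circ\Psi_j\circ G_0$, where $G_0$ and $G_1$ are $\mathcal G$-measurable and uniformly bi-Lipschitz. Then (i) holds with $N(x)=\{q:|q-G_0(x)|\le C2^{-j}\}$.

For (ii), put $x=[y]$ and choose $q$ nearest to $G_0(x)$. Condition on all coefficients except $\zeta=\zeta_q$. Let $G$ be the composition of the factors acting before $\Psi_{j,q}$. It is within $O(a)=o(2^{-j})$ of $G_0$. Thus, near $G(x)$ and $G(y)$, the map $\Psi_{j,q}$ is the element $\exp(a\zeta)$ of the group of affine maps of determinant one, in coordinates centered at $q$.

There is an element $g$ of this group, within $O(1/K)$ of the identity, which carries $(G(x),DG(x))$ to $(G(y),DG(y))$. So the pair $(f(y),Df(y))$ for the coefficient $\zeta$ equals the pair $(f(x),Df(x))$ for the coefficient $\zeta'$ defined by $\exp(a\zeta')=\exp(a\zeta)\circ g$. The substitution $\zeta\mapsto\zeta'$ moves points by $O(1/(Ka))$ and has Jacobian $1+O(1/K)$. This proves (ii).
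\end{proof}

\begin{proof}[Proof of Theorem \ref{conservative}]
The variables $\Theta_T$ take values in a fixed compact metrizable space. Below, $G$ is a continuous function from this space to $[0,1]$. For the true orbit, $\Theta_T\to\Theta(X_0)$ almost surely, by the theorems of Birkhoff and Oseledets. We treat separately the invariant sets $Z=\{\chi_1=0\}$ and $Z^+=\{\chi_1>0\}$.

First we show that
\begin{equation}\label{noreturn}
\Pp(X_0\in Z^+,\ \tau\le T)\to0 .
\end{equation}
Pesin's formula \cite{P} says that the entropy of volume is the integral of the sum of the positive exponents. Ruelle's inequality \cite{R} bounds the entropy of each ergodic component by this sum. Hence $\mu_y$ has positive entropy for almost every $y\in Z^+$. For a dyadic partition $\mathcal Q$, let $Z_{\mathcal Q}$ be the invariant set of $y$ with $h_{\mu_y}(f,\mathcal Q)>0$. These sets increase to $Z^+$ up to a null set, so it suffices to prove \eqref{noreturn} with $Z_{\mathcal Q}$ in place of $Z^+$.

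Let $R_L(y)$ be the least $p\ge1$ such that $y$ and $f^py$ have the same $\mathcal Q$-name of length $L$. The Ornstein--Weiss theorem \cite{OW} states that $\frac1L\log R_L(y)\to h_{\mu_y}(f,\mathcal Q)$ almost everywhere. Take $L=\lfloor\log(1/\rho)/(4\lambda_f+4)\rfloor$. Since $T=O(L)$, the set $B_K=\{y\in Z_{\mathcal Q}:R_L(y)\le T\}$ has volume tending to zero.

Suppose that $X_0\in Z_{\mathcal Q}$ has a return $(s,t)$ with $t\le T$. Then $|X_{t+i}-X_{s+i}|\le2\rho^{1/2}$ for $i\le2L$. Except with probability $O(L\rho^{1/2})$, none of $X_0,\dots,X_{T+2L}$ is this close to the boundary of $\mathcal Q$. In that case the $L$ points $X_s,\dots,X_{s+L-1}$ lie in $B_K$. By invariance of volume and Markov's inequality, this has probability at most $(T+L)\Leb(B_K)/L\to0$. This proves \eqref{noreturn}.

Every $X_t$ is uniformly distributed, so $f$ is spreading when each $\mathcal D_t$ is the sure event. Apply Proposition \ref{transfer} to $G(\Theta_T)\one\{\tau>T\}$, for all $T\le H$ and for the first $H$ members $G$ of a fixed dense sequence. By the Borel--Cantelli lemma and \eqref{noreturn}, almost every $f$ satisfies
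\begin{equation}\label{plus}
\liminf_{K\to\infty}\hE\,G(\Theta_T)\ge\int_{Z^+}G(\Theta(y))\,dy
\end{equation}
for all $G$ and all sequences $T_K$ as in the theorem.

Next let $X_0\in Z$ be a typical point. All its exponents vanish, because their sum is zero. Since $Df^{t-s}(X_s)=Df^t(X_0)Df^s(X_0)^{-1}$,
\[
M:=\max_{s\le t\le T}\|Df^{t-s}(X_s)\|=e^{o(T)}=K^{o(1)} .
\]
Let $x_t$ be the computed orbit of $[X_0]$ and put $e_t=x_t-X_t$. Then
\[
e_{t+1}=Df(X_t)e_t+O(|e_t|^2+1/K).
\]
By induction, $|e_t|\le CM(T+1)/K\le K^{-1/2}$ for $t\le T$. Thus the computed empirical measure tends to $\mu_{X_0}$. Moreover $A_t=Df(X_t)+O(K^{-1/2})$, and expanding the product gives
\[
\|A_{T-1}\cdots A_0\|\le M(1+CMK^{-1/2})^T\le2M .
\]
This product has determinant $\pm1$, so all the numbers $T^{-1}\log s_i$ tend to zero. Therefore \eqref{plus} also holds with $Z$ in place of $Z^+$.

Finally, put $\kappa=\max\{0,1-u/\delta\}$, where $u\ge0$ is the top exponent coordinate and $\delta>0$. Apply the bound on $Z$ to $\kappa G$ and the bound on $Z^+$ to $(1-\kappa)G$. Adding them and letting $\delta\to0$, we obtain
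\[
\liminf_{K\to\infty}\hE\,G(\Theta_T)\ge\int_{\T^d}G(\Theta(y))\,dy .
\]
The same inequality for $1-G$ gives convergence in distribution.
\end{proof}

\end{document}
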